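\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\bX}{\mathbf X}
\newcommand{\bq}{\mathbf q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{{\mathrm F}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\supp}{\operatorname{supp}}

\title{\bf\Large Fully Standardized Functional Thresholding and Sharp Recovery
Limits for Sparse Gaussian Covariance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

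\begin{document}
\maketitle

\begin{abstract}
Guarantees for thresholding a sparse covariance function have the rate
$(\log p/n)^{1/2}$ of scalar data, as if each curve were a single observation. We
determine how much information $n$ independent copies of $p$ Gaussian curves carry
about their connectivity network when the $p$ marginal covariance functions are
unknown, unrelated and subject only to nondegeneracy. Write a cross-correlation
operator as a matrix $R$ in the innovation coordinates of a fixed ordered basis. Its
strength is measured by $\cI(R)=n^{-1}\sum_{s,t\le n}(n-s+1)(n-t+1)R_{st}^2$. For
networks of degree $p^{o(1)}$ and any class of sufficiently weak cross-correlations,
we reduce exact support recovery, in both directions, to a testing problem in a
Gaussian sequence model with these weights. If the cross-correlations have any
strength but lie in a known regular family of low complexity, and $\log p=o(n)$, the
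minimax recovery boundary is $\cI(R)=(2+\sqrt2)^2\log p$, and an explicit thresholding
rule attains it. For infinite-dimensional curves in the generalized Kronecker model,
the effective sample size is asymptotically $n^2/3$: the boundary for the correlation
is $(2+\sqrt2)(3\log p)^{1/2}/n$ whenever $\log p=o(n^2)$. Hilbert--Schmidt
thresholding of the sample covariance function can require correlations that are
larger by a factor of order $n^{1/2}$.
\end{abstract}

\noindent{\it Keywords:} Correlation operator; Effective sample size; Functional
connectivity; High-dimensional functional data; Minimax lower bound; Support recovery.

\section{Introduction}

Multichannel recordings, such as brain scans, are often modelled as vectors of random
functions. Let $\bX_i(\cdot)=\{X_{i1}(\cdot),\dots,X_{ip}(\cdot)\}^\T$, $i=1,\dots,n$,
be independent copies of such a vector, with covariance function
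$\bSigma=\{\Sigma_{jk}(\cdot,\cdot)\}_{p\times p}$. The pairs of channels with
$\Sigma_{jk}\ne0$ are the edges of the connectivity network, which is taken to be
sparse when $p$ is large.

For scalar data, thresholding recovers such a network and estimates the covariance
matrix at the optimal rate (Bickel and Levina, 2008; Rothman et al., 2009; Cai and
Liu, 2011; Cai and Zhou, 2012). Fang, Guo and Qiao (2024) carried this approach over
to curves. They divide each entry of the sample covariance function pointwise by an
estimated standard deviation and threshold its Hilbert--Schmidt norm. When
$\log p=o(n^{1/4})$, this recovers every edge whose standardized norm exceeds an
unspecified multiple of $(\log p/n)^{1/2}$. The same order is the benchmark in later
work on discretely observed curves (Guo et al., 2023). Fang, Jiang and Qiao (2024) use
related statistics for multiple testing.

Two remarks of Fang, Guo and Qiao (2024) lead to our question. First, they contrast
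the functional approach with the older practice of treating $L$ time points as
replicates. That practice uses $nL$ observations, but is unsuited to nonstationary
signals. Second, they work with covariances because the correlation operator involves
the unbounded inverses of the $\Sigma_{jj}$'s. How much of the information in a curve
survives when nothing is known about these marginal covariance functions? Is the
effective sample size $n$, or $nL$, or something in between?

In this paper we answer the question for Gaussian curves with nondegenerate but
otherwise arbitrary marginals. Fix an ordered system of coordinates, and let $R_{st}$
be the correlation between the $s$th innovation of one channel and the $t$th
innovation of another. With known marginals, each $R_{st}$ is observed with precision
$n$. We show that, for the minimax recovery of weak edges, unknown marginals reduce
this precision to
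\begin{equation}\label{eq.law}
n^{-1}(n-s+1)_+(n-t+1)_+ .
\end{equation}
Summing over $s=t$ gives asymptotically $n^2/3$. Thus, when two channels are equally
coupled in all coordinates, an infinite-dimensional curve is worth $n/3$ scalar
observations.

The closest earlier result that we know is due to Franks et al.\ (2021). In the
separable model, where all channels share one unknown temporal covariance, they found
that the information about the spatial factor saturates as $L$ grows. Up to
logarithms, their effective sample size for estimation without sparsity is
$n\min(L,np)$. In our setting the marginals cannot be pooled across channels, the
cross-correlations need not be multiples of the identity, and the constants are exact.
Several of our tools are classical. Correlating prewhitened series goes back to Haugh
(1976). The reduction by the triangular group is the Hunt--Stein argument, as used by
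James and Stein (1961). Boundaries of the form $2+\sqrt2$ are familiar from variable
selection (Butucea et al., 2018), and our integration by parts on the orthogonal group
is the one underlying Chatterjee and Meckes (2008).

Our methodological contribution is a standardization that removes the marginals
exactly, with no regularized inverse and no condition on eigenvalue decay or gaps. Our
main theoretical contribution is a comparison between the resulting experiment and a
Gaussian sequence model with the precisions (\ref{eq.law}). It holds for every class
of sufficiently weak edges, at error probabilities polynomially small in $p$. The
standardized data can form an entire orthogonal matrix, so they are not close to
Gaussian in total variation, and we compare likelihood ratios instead. The comparison
yields sharp recovery boundaries for networks of degree $p^{o(1)}$. The paper is purely
theoretical, and it does not cover non-Gaussian curves or measurement locations that
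vary between subjects.

Section~\ref{sec.method} defines the standardization and the thresholding rule.
Section~\ref{sec.theory} states the Gaussian comparison and the recovery boundary.
Section~\ref{sec.kron} treats the generalized Kronecker model, gives minimax
estimation rates there, and makes the comparison with Hilbert--Schmidt thresholding.
The proofs are in the Supplementary Material that follows the references.

\section{Methodology}\label{sec.method}

\subsection{Correlation operators in innovation coordinates}

For matrices, $\|\cdot\|$, $\|\cdot\|_\F$ and $\langle\cdot,\cdot\rangle$ denote the
operator norm, the Frobenius norm and the Frobenius inner product. The Euclidean norm
is $|\cdot|$, and $\|\cdot\|_\cS$ is the Hilbert--Schmidt norm of a bivariate
function. Fix an ordered orthonormal system $\phi_1,\phi_2,\dots$ of length
$L\le\infty$, and suppose that $X_{ij}=\sum_{t}\xi_{ijt}\phi_t$ is square integrable.
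We identify $\Sigma_{jk}$ with the $L\times L$ covariance matrix of the coordinates.
The following condition is in force throughout.

\begin{condition}\label{c.gauss}
The $\bX_i$'s are independent and identically distributed, jointly Gaussian across
channels, with mean zero. Every finite leading principal submatrix of every
$\Sigma_{jj}$ is nonsingular.
\end{condition}

If the mean is unknown, our procedures can be applied to $n-1$ orthonormal contrasts
of the subjects. The $\xi_{ijt}$'s may also be readings on a common grid of $L$ points,
with Gaussian errors that are independent across channels.

Let $\Sigma_{jj}=A_jA_j^\T$ be the Cholesky factorization, with $A_j$ lower triangular
and having a positive diagonal. The innovations of channel $j$ are the entries of
$A_j^{-1}(\xi_{ij1},\xi_{ij2},\dots)^\T$. Each is a finite linear combination of
coordinates, and within a channel they are independent standard normal variables. If
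$\bar R_{jk}$ is the cross-covariance matrix of the innovations of channels $j$ and
$k$, then
\[
\Sigma_{jk}=A_j\bar R_{jk}A_k^\T,\qquad \|\bar R_{jk}\|\le1 .
\]
Up to isometries, $\bar R_{jk}$ is the correlation operator of Baker (1973). It
vanishes exactly when $\Sigma_{jk}$ does. Put
\[
m=\min(n,L),\qquad d_t=n-t+1,\qquad D=\operatorname{diag}(d_1^{1/2},\dots,d_m^{1/2}),
\]
and let $R_{jk}$ be the leading $m\times m$ block of $\bar R_{jk}$. For an $m\times m$
matrix $R=(R_{st})$, define
\begin{equation}\label{eq.info}
h(R)=n^{-1/2}DRD,\qquad \cI(R)=\|h(R)\|_\F^2=\frac1n\sum_{s,t\le m}d_sd_tR_{st}^2 .
\end{equation}

\subsection{Estimation}\label{sec.est}

Let $x_{jt}=(\xi_{1jt},\dots,\xi_{njt})^\T\in\mathbb R^n$. Let $\Pi_{jt}$ be the
projection onto the orthogonal complement of $x_{j1},\dots,x_{j,t-1}$, which has
dimension $d_t$ for $t\le m$. Define
\[
\bq_{jt}=\frac{\Pi_{jt}x_{jt}}{|\Pi_{jt}x_{jt}|},\qquad
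Q_j=(\bq_{j1},\dots,\bq_{jm}),\qquad Y_{jk}=n^{1/2}Q_j^\T Q_k .
\]
The Gram--Schmidt frame $Q_j$ is unchanged if the coordinates are replaced by the
innovations. Hence the law of $Y_{jk}$ depends only on $R_{jk}$, and we call $Y_{jk}$
the fully standardized sample cross-covariance.

Let $\cH$ be a finite union of linear spaces of $m\times m$ matrices, describing the
possible shapes of an edge. Set
\[
T_{jk}(H)=\frac{\langle Y_{jk},h(H)\rangle}{\cI(H)^{1/2}},\qquad
T_{jk}(\cH)=\sup_{H\in\cH\setminus\{0\}}T_{jk}(H).
\]
Thus $T_{jk}(\cH)$ is the largest of finitely many Frobenius norms of projections of
$Y_{jk}$. Write $H^{(s,t)}$ for $H$ with all entries outside its leading $s\times t$
block set to zero. Let $\cH^*$ consist of all $H^{(s,t)}$ with $H\in\cH$ and
$s,t\le m$, together with all matrices having one nonzero entry. For $\delta>2$, we
estimate $\supp(\bSigma)=\{(j,k):j<k,\ \Sigma_{jk}\ne0\}$ by
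\begin{equation}\label{eq.rule}
\widehat E_\delta=\big\{(j,k):j<k,\ \ T_{jk}(\cH)>\delta(\log p)^{1/2}\ \text{ or }\
T_{jk}(\cH^*)>4\{\log(np)\}^{1/2}\big\}.
\end{equation}
The first statistic determines the sharp constant. The second is needed in our proof
only for edges with a large canonical correlation. Neither threshold involves an
unknown quantity.

\subsection{Examples}

For $K\ge1$, call a nonzero matrix $H$ {\it $K$-regular} if
$n\|H\|_\F^2\le K\cI(H)$. This excludes matrices concentrated in the rows or columns
with index $n-o(n)$, where the weights (\ref{eq.law}) degenerate.

If $L\le n/2$, every nonzero matrix is $4$-regular. One may then take $\cH$ to be a
space of diagonal matrices, representing correlation that varies with time or
frequency, or the space of all matrices supported on a small block. For any $L$, the
nonzero multiples of the identity are $3$-regular. A coupling at a fixed lag,
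$H_{st}=I(t=s+l)$ with $|l|\le m/2$, is $12$-regular, and a union over $l$ allows each
edge to have its own unknown lag.

\section{Theoretical properties}\label{sec.theory}

Let $\cR$ be a nonempty set of nonzero $m\times m$ matrices of operator norm at most
one. Let $\cC(\cR,s_0)$ be the class of covariance functions satisfying
Condition~\ref{c.gauss} whose network has maximum degree at most $s_0$, and for which
$R_{jk}\in\cR$ whenever $(j,k)\in\supp(\bSigma)$. The marginals are unrestricted, as
are the entries of $\bar R_{jk}$ outside the leading block. For a class $\cC$, the
minimax probability of error is
\[
\cE(\cC)=\inf_{\widehat E}\sup_{\bSigma\in\cC}P\{\widehat E\ne\supp(\bSigma)\}.
\]
The infimum is over all possibly randomized procedures that use the entire curves. The
quantities $p,L,s_0,\cR$ and $\cH$ may depend on $n$.

We compare this problem with the Gaussian sequence model in which one observes
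$h(R)+G$, where $G$ has independent standard normal entries. Define
\[
r_G(\cR)=\inf_{0\le\varphi\le1}\Big[p^2\,\E\varphi(G)
+p\sup_{R\in\cR}\E\{1-\varphi(h(R)+G)\}\Big].
\]

\begin{condition}\label{c.sparse}
Both $n$ and $p$ tend to infinity, and $1\le s_0=p^{o(1)}$.
\end{condition}

\begin{condition}\label{c.weak}
With $\epsilon=n^{-1/2}+\sup_{R\in\cR}\|R\|$ and $J=\sup_{R\in\cR}n\|R\|_\F^2$, we have
$\epsilon(J+\log p)=o(\log p)$.
\end{condition}

\begin{condition}\label{c.shape}
The set $\cH\ne\{0\}$ is a union of $p^{o(1)}$ linear spaces whose largest dimension
is $o(\log p)$. Its nonzero elements are $K$-regular for a fixed $K$.
\end{condition}

Conditions~\ref{c.weak} and \ref{c.shape} are used in different theorems.
Condition~\ref{c.weak} limits the strength of the edges and leaves the complexity of
$\cR$ free. It holds, for example, if $J=O(\log p)$ and $\log p=o(n)$.
Condition~\ref{c.shape} limits the complexity and leaves the strength free.

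\begin{theorem}\label{t.gauss}
Suppose that Conditions~\ref{c.gauss}--\ref{c.weak} hold, and fix $\eta>0$.
\begin{enumerate}[(i)]
\item If $r_G(\cR)\le p^{-\eta}$, then $\cE\{\cC(\cR,s_0)\}\to0$.
\item If $r_G(\cR)\ge p^{\eta}$, then $\cE\{\cC(\cR,s_0)\}\to1$.
\end{enumerate}
Part (ii) remains true under either or both of two further restrictions of the class:
that $\var(\xi_{ijt})\le b_t$ for any given positive sequence $(b_t)$, and that each
$R\in\cR$ is completed to an $L\times L$ contraction in any one prescribed way.
\end{theorem}

Theorem~\ref{t.gauss} is the precise form of (\ref{eq.law}). It replaces a problem
with $p$ infinite-dimensional nuisance parameters by a signal detection problem of the
kind studied by Ingster and Suslina (2003). Its last assertion shows that smoothness
of the curves, imposed through $(b_t)$, does not help. Nor does correlation beyond the
$n$th coordinate, however strong. The least favourable marginals in our proof are
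badly conditioned, and the theorem does not describe classes in which the marginals
are approximately known in relative error.

We next give an explicit boundary, allowing edges of any strength. For a constant
$\mu>0$, let $\cR_\mu=\{R\in\cH:\|R\|\le1,\ \cI(R)\ge\mu^2\log p\}$.

\begin{theorem}\label{t.sharp}
Suppose that Conditions~\ref{c.gauss}, \ref{c.sparse} and \ref{c.shape} hold and that
$\log p=o(n)$.
\begin{enumerate}[(i)]
\item For fixed $\delta>2$, $P\{\widehat E_\delta\subset\supp(\bSigma)\}\to1$ uniformly
over all $\bSigma$ satisfying Condition~\ref{c.gauss}.
\item If $\mu>2+\sqrt2$ and $2<\delta<\mu-\sqrt2$ is fixed, then
$P\{\widehat E_\delta=\supp(\bSigma)\}\to1$ uniformly over $\cC(\cR_\mu,s_0)$.
\item If $\mu<2+\sqrt2$, then $\cE\{\cC(\cR_\mu,s_0)\}\to1$.
\end{enumerate}
\end{theorem}

Within these families, the shape of an edge affects the boundary only through the
number $\cI(R)$. For $L=1$ we have $\cI(R)=nR^2$, and the boundary has the usual
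order $(\log p/n)^{1/2}$. For curves, correlation spread over many coordinates
accumulates with the weights (\ref{eq.law}), however small the variances of those
coordinates may be.

\section{The generalized Kronecker model}\label{sec.kron}

We now suppose that $\bar R_{jk}=\omega_{jk}I$, that is,
\begin{equation}\label{eq.kron}
\Sigma_{jk}=\omega_{jk}A_jA_k^\T,
\end{equation}
where $\Omega=(\omega_{jk})$ is a correlation matrix. Each channel applies its own
unknown triangular filter to white noise, and the noises are correlated across
channels. This construction appears in Martinez-Beneito (2013), Bonat and J{\o}rgensen
(2016) and Peruzzi (2024). It contains the separable models, among them the simulation
designs of Fang, Guo and Qiao (2024). Define the effective sample size
\[
N=\cI(I_m)=\frac1n\sum_{t=1}^md_t^2 .
\]
Then $nm/3\le N\le nm$, and $N=(n+1)(2n+1)/6$ for every $L\ge n$.

\subsection{Estimation procedure}

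For $j\ne k$, put
\[
S_{jk}=\sum_{t=1}^md_t\,\bq_{jt}^\T\bq_{kt}=N^{1/2}T_{jk}(I_m),\qquad
V_{jk}=\sum_{t=1}^m\tr(\Pi_{jt}\Pi_{kt}),\qquad
\widehat\omega_{jk}=\frac{S_{jk}}{V_{jk}} .
\]
Let $\widetilde\omega_{jk}=\operatorname{sign}(\widehat\omega_{jk})
(|\widehat\omega_{jk}|-\lambda)_+$, and give $\widehat\Omega$ and $\widetilde\Omega$
unit diagonals. Let $\Xi_j=(x_{j1},x_{j2},\dots)$ be the $n\times L$ data matrix of
channel $j$. We estimate the covariance function by
\[
\widetilde\Sigma_{jk}=\widetilde\omega_{jk}\widehat A_j\widehat A_k^\T,\qquad
\widehat A_j=n^{-1/2}\,\Xi_j^\T Q_j .
\]

\subsection{Theoretical properties}

In this subsection $C$, $C_0$ and $c$ are positive absolute constants.

\begin{theorem}\label{t.kron}
Suppose that Condition~\ref{c.gauss} and (\ref{eq.kron}) hold.
\begin{enumerate}[(i)]
\item For all $x\ge1$,
$P\{|\widehat\omega_{jk}-\omega_{jk}|>C(x/N)^{1/2}\}\le2e^{-x}$.
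\item Suppose also that Condition~\ref{c.sparse} holds and $\log p=o(N)$. Consider all
models (\ref{eq.kron}) of degree at most $s_0$ whose edges satisfy
$|\omega_{jk}|\ge\mu(\log p/N)^{1/2}$. If $\mu>2+\sqrt2$ and $2<\delta<\mu-\sqrt2$, the
rule $|S_{jk}|>\delta(N\log p)^{1/2}$ recovers the support with probability tending to
one uniformly. If $\mu<2+\sqrt2$, the minimax probability of error tends to one.
\end{enumerate}
\end{theorem}

For $L\ge n$ the boundary is asymptotically $(2+\sqrt2)(3\log p)^{1/2}/n$, and $p$ may
be as large as $\exp\{o(n^2)\}$. If the $A_j$'s were known and $L=\infty$, one subject
would determine $\Omega$ by the law of large numbers. The finite value $n^2/3$ is
therefore entirely the cost of the unknown marginals.

For estimation, let $\|\Omega\|_1=\max_k\sum_j|\omega_{jk}|$ and
$\|\bSigma\|_1=\max_k\sum_j\|\Sigma_{jk}\|_\cS$. For $0\le q<1$, let $\mathcal G(q,s_0)$
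be the set of correlation matrices with $\max_k\sum_{j\ne k}|\omega_{jk}|^q\le s_0$,
where $0^0=0$.

\begin{theorem}\label{t.rate}
Suppose that Condition~\ref{c.gauss} and (\ref{eq.kron}) hold, with $p\ge2$ and
$\Omega\in\mathcal G(q,s_0)$. Let $\lambda_0=(\log p/N)^{1/2}$ and
$\lambda=C_0\lambda_0$ for a suitable $C_0$.
\begin{enumerate}[(i)]
\item With probability at least $1-1/p$,
$\|\widetilde\Omega-\Omega\|_1\le Cs_0\lambda_0^{1-q}$.
\item If $p\ge C$ and $1\le s_0\lambda_0^{-q}\le\min(p^{1/2},\lambda_0^{-2})$, then for
every estimator of $\Omega$ there is a model in this class under which its
$\|\cdot\|_1$ error is at least $cs_0\lambda_0^{1-q}$ with probability at least $1/2$.
\item If $\log p\le n$ and $\max_j\sum_t\min(t,n)\var(\xi_{1jt})\le B$, then with
probability at least $1-2/p$,
\[
\|\widetilde\bSigma-\bSigma\|_1\le CB\bigg\{s_0\Big(\frac{\log p}{N}\Big)^{(1-q)/2}
+\|\Omega\|_1\Big(\frac{\log p}{n}\Big)^{1/2}\bigg\}.
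\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) give the minimax rate for $\Omega$. We do not claim a matching
lower bound for (iii). To compare it with the rate $s_0(\log p/n)^{(1-q)/2}$ of Fang,
Guo and Qiao (2024), take $q=0$, $L\ge n$ and $\log p=o(n)$, with $B$ and
$\|\Omega\|_1$ bounded. Then our bound tends to zero if $s_0=o\{n/(\log p)^{1/2}\}$,
whereas theirs requires $s_0=o\{(n/\log p)^{1/2}\}$.

Those authors also asked how to learn a conditional independence graph without
inverting $\bSigma$. In model (\ref{eq.kron}) with $\Omega$ invertible, that graph is
the support of $\Omega^{-1}$, because each curve generates the same $\sigma$-field as
its innovations. Suppose that $\|\Omega^{-1}\|_1\le M_0$. Following Cai et al.\ (2011),
estimate the $k$th column $\theta$ of $\Omega^{-1}$ by minimizing
$|\widehat\theta|_1$ subject to
$|\widehat\Omega\widehat\theta-e_k|_\infty\le M_0\lambda$. With probability at least
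$1-1/p$, all entries of $\widehat\Omega-\Omega$ are at most $\lambda$ in absolute
value. Then $\theta$ is feasible, and
$|\widehat\theta-\theta|_\infty\le M_0|\Omega\widehat\theta-e_k|_\infty\le2M_0^2\lambda$.
Hence $N$ replaces $n$ in this bound too.

\subsection{Comparison with Hilbert--Schmidt thresholding}

Let $\widehat\Sigma_{jk}(u,v)$ and $\widehat\Theta_{jk}(u,v)$ be the sample mean and
variance of the products $X_{ij}(u)X_{ik}(v)$. The universal and adaptive estimators
of Fang, Guo and Qiao (2024) retain the pairs for which
$\|\widehat\Sigma_{jk}\|_\cS$ and
$\|\widehat\Sigma_{jk}/\widehat\Theta_{jk}^{1/2}\|_\cS$, respectively, exceed a common
threshold.

\begin{theorem}\label{t.hs}
Let the curves be Gaussian with $\Sigma_{jk}=\omega_{jk}\Gamma$, where $\Gamma$ is a
fixed H\"older continuous covariance function on $[0,1]^2$ with
$\min_u\Gamma(u,u)>0$. Suppose that $(1,2)$ is the only edge, $p\to\infty$ and
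$\log p=o(n^{1/4})$. There is $c_\Gamma>0$ such that, if
$|\omega_{12}|\le c_\Gamma(\log p/n)^{1/2}$, then with probability tending to one no
value of the threshold makes either estimator recover the support.
\end{theorem}

For $\Gamma(u,v)=e^{-|u-v|}$, Condition~\ref{c.gauss} holds with $L=\infty$ in any
orthonormal basis. The rule of Theorem~\ref{t.kron} then succeeds at correlations
that are smaller by a factor of order $n^{1/2}$.

\section*{References}
{\small
\begin{description}
\item Baker, C. R. (1973). Joint measures and cross-covariance operators.
{\it Trans. Amer. Math. Soc.} {\bf 186}, 273--289.
\item Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding.
{\it Ann. Statist.} {\bf 36}, 2577--2604.
\item Bonat, W. H. and J{\o}rgensen, B. (2016). Multivariate covariance generalized
linear models. {\it J. R. Stat. Soc. C} {\bf 65}, 649--675.
\item Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable
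selection with Hamming loss. {\it Ann. Statist.} {\bf 46}, 1837--1875.
\item Cai, T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix
estimation. {\it J. Amer. Statist. Assoc.} {\bf 106}, 672--684.
\item Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach
to sparse precision matrix estimation. {\it J. Amer. Statist. Assoc.} {\bf 106}, 594--607.
\item Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse
covariance matrix estimation. {\it Ann. Statist.} {\bf 40}, 2389--2420.
\item Chatterjee, S. and Meckes, E. (2008). Multivariate normal approximation using
exchangeable pairs. {\it ALEA} {\bf 4}, 257--283.
\item Fang, Q., Guo, S. and Qiao, X. (2024). Adaptive functional thresholding for sparse
covariance function estimation in high dimensions. {\it J. Amer. Statist. Assoc.}
{\bf 119}. arXiv:2207.06986.
\item Fang, Q., Jiang, Q. and Qiao, X. (2024). Large-scale multiple testing of
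cross-covariance functions with applications to functional network models.
arXiv:2407.19399.
\item Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near optimal
sample complexity for matrix and tensor normal models via geodesic convexity.
arXiv:2110.07583.
\item Guo, S., Li, D., Qiao, X. and Wang, Y. (2023). From sparse to dense functional data
in high dimensions: revisiting phase transitions from a non-asymptotic perspective.
arXiv:2306.00476.
\item Haugh, L. D. (1976). Checking the independence of two covariance-stationary time
series: a univariate residual cross-correlation approach. {\it J. Amer. Statist. Assoc.}
{\bf 71}, 378--385.
\item Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit
Testing Under Gaussian Models}. Springer.
\item James, W. and Stein, C. (1961). Estimation with quadratic loss. {\it Proc. Fourth
Berkeley Symp.} {\bf 1}, 361--379.
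\item Martinez-Beneito, M. A. (2013). A general modelling framework for multivariate
disease mapping. {\it Biometrika} {\bf 100}, 539--553.
\item Meckes, E. S. (2019). {\it The Random Matrix Theory of the Classical Compact
Groups}. Cambridge University Press.
\item Peruzzi, M. (2024). Inside-out cross-covariance for spatial multivariate data.
arXiv:2412.12407.
\item Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large
covariance matrices. {\it J. Amer. Statist. Assoc.} {\bf 104}, 177--186.
\end{description}}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\begin{center}{\bf\large Supplementary Material}\end{center}

Section~\ref{s.general} proves Theorems~\ref{t.gauss} and \ref{t.sharp}.
Section~\ref{s.kron} proves Theorems~\ref{t.kron}--\ref{t.hs}. Unless stated otherwise,
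$C$ and $c$ are positive absolute constants that may change from line to line.

\section{Technical proofs for the general model}\label{s.general}

For a pair of channels, labelled $1$ and $2$, let $P_R$ be the law of $(Q_1,Q_2)$ when
$R_{12}=R$. Write $M=Q_1^\T Q_2$ and $Y=n^{1/2}M$. Let $z_{jt}\in\mathbb R^n$ collect the
$t$th innovations of channel $j$ over the subjects. Under $P_0$ the two frames are
independent and uniform. Hence, conditionally on either frame, $M$ is distributed as
the leading block of a Haar orthogonal $n\times n$ matrix $O$. We pad $m\times m$
matrices with zeros when needed, and put
$\ell_h(Y)=\exp(\langle h,Y\rangle-\|h\|_\F^2/2)$.

We use Gaussian concentration for Lipschitz functions, and the Hanson--Wright inequality
$P(|g^\T Ag-\tr A|>u)\le2\exp\{-c\min(u^2/\|A\|_\F^2,u/\|A\|)\}$ for a standard
Gaussian vector $g$. We also use three standard facts, the last two for $n\ge3$.

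(F1) {\it Bartlett decomposition.} A standard Gaussian $n\times m$ matrix equals
$Q(D+\Delta+U)$, where $Q$ is its Gram--Schmidt frame, $D+\Delta$ is diagonal with
$\chi_{d_t}$ entries, and $U$ is strictly upper triangular with standard normal
entries. These entries and $Q$ are independent. Moreover
$\E\Delta_{tt}^2\le\var(\chi_{d_t}^2)/d_t=2$.

(F2) {\it Haar concentration.} On each component of the orthogonal group, a function
$f$ that is $a$-Lipschitz for $\|\cdot\|_\F$ satisfies
$P(|f-\E f|\ge u)\le2\exp\{-(n-2)u^2/(24a^2)\}$ (Meckes, 2019, Theorem 5.17). On both
components the entries of $O$ are centred and uncorrelated, with variance $1/n$.
Consequently, for $y\ge1$,
\[
P\{|f(O)-\bar f|>Ca(y/n)^{1/2}\}\le2e^{-y}
\]
in two cases: $f$ is a polynomial of degree at most two and $\bar f=\E f$; or $f$ is the
square root of a nonnegative quadratic form and $\bar f=(\E f^2)^{1/2}$.

(F3) {\it Integration by parts.} For smooth $g$,
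\begin{equation}\label{s.ibp}
\E_0\{\langle h,Y\rangle g(Y)\}=\frac n{n-1}\E_0\langle h-Oh^\T O,\nabla g(Y)\rangle .
\end{equation}
To see this, let $S=e_ae_b^\T-e_be_a^\T$. The expectation of
$\langle h,Se^{uS}O\rangle g(n^{1/2}e^{uS}O)$ does not depend on $u$. Differentiate at
zero and sum over $a<b$, using $\sum S^2=-(n-1)I$ and
$\sum\langle A,S\rangle\langle A',S\rangle=\langle A-A^\T,A'\rangle$. Taking
$g=e^{\theta\langle h,\cdot\rangle}$ in (\ref{s.ibp}) bounds the derivative of
$\log\E_0e^{\theta\langle h,Y\rangle}$ by $3\theta\|h\|_\F^2$ for $\theta\ge0$. Thus
\begin{equation}\label{s.crude}
\E_0e^{\langle h,Y\rangle}\le e^{3\|h\|_\F^2/2},\qquad
P_0(\langle h,Y\rangle>u\|h\|_\F)\le e^{-u^2/6}\quad(u\ge0).
\end{equation}

Our first lemma shows that, in the worst case, the data contain nothing beyond the
frames.

\begin{lemma}\label{l.hs}
Let $\eta>0$ and let $(b_t)$ be positive and summable. There are a prior on
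$(A_1,\dots,A_p)$, supported where $(A_jA_j^\T)_{tt}\le b_t$ for all $j,t$, and a Markov
kernel with the following property. For every admissible $(\bar R_{jk})$, the law of
the data under the prior is within total variation distance $\eta$ of the law obtained
by applying the kernel to $(Q_1,\dots,Q_p)$.
\end{lemma}

\noindent{\bf Proof}. We treat the channels independently and omit $j$. Generate
\[
x_t=e^{a_t}z_t+(x_1,\dots,x_{t-1})\beta_t ,
\]
where $a_t$ is uniform on $[-\tau_t,\tau_t]$ and $\beta_t$ is uniform on
$[-\tau_t',\tau_t']^{t-1}$. These variables are independent of each other and of the
innovations, and they define a random Cholesky factor $A$. Write
$z_t=\rho_t\bq_t+(x_1,\dots,x_{t-1})\gamma_t$ with $\rho_t>0$. For $t>n$, take
$\bq_t=0$, $\rho_t=1$ and the solution $\gamma_t$ of least norm. Then
\[
x_t=e^{a_t+\log\rho_t}\bq_t+(x_1,\dots,x_{t-1})(\beta_t+e^{a_t}\gamma_t).
\]
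Condition on all innovations and all earlier draws. The total variation distance
between the laws of $(a_t+\log\rho_t,\beta_t+e^{a_t}\gamma_t)$ and $(a_t,\beta_t)$ is
at most
\[
\min\{1,\ |\log\rho_t|/\tau_t+e^{\tau_t}|\gamma_t|_1/\tau_t'\}.
\]
The law of $(\rho_t,\gamma_t)$ involves only one channel, so it does not depend on
$(\bar R_{jk})$. Nor does it depend on $\tau_t$ or $\tau_t'$. By dominated convergence we
can choose $\tau_t$, and then $\tau_t'$, so that the bound has mean at most
$\eta2^{-t}/p$.

The kernel generates $\tilde x_t=e^{a_t}\bq_t+(\tilde x_1,\dots,\tilde x_{t-1})\beta_t$
with fresh draws. Successive maximal couplings make the two constructions agree for
all $j,t$ with probability at least $1-\eta$. Finally, $(AA^\T)_{tt}$ is bounded by a
deterministic number $v_t$. Multiply coordinate $t$ by $(b_t/v_t)^{1/2}$ in both
constructions. $\square$

The next lemma is the central calculation. It identifies the weights (\ref{eq.law}).

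\begin{lemma}\label{l.lan}
Let $n^{-1/2}\le\epsilon\le1/4$, $\|R\|\le\epsilon$ and $y\ge\max(1,n\|R\|_\F^2)$. Then
$\Lambda_R=dP_R/dP_0$ is a function of $Y$, and $\E_0\Lambda_R^2\le e^{Cy}$. For every
$\varphi=\varphi(Y)\in[0,1]$,
\[
\E_R\varphi\le e^{C\epsilon y}\E_0(\varphi\ell_{h(R)})+Ce^{-y},\qquad
\E_0(\varphi\ell_{h(R)})\le e^{C\epsilon y}\E_R\varphi+Ce^{-y}.
\]
\end{lemma}

\noindent{\bf Proof}. {\it Step 1: a triangular change of coordinates.} Let
$I-RR^\T=F_1F_1^\T$ and $I-R^\T R=F_2F_2^\T$ be Cholesky factorizations. For each
subject, multiply the vector of the first $m$ innovations of channel $j$ by
$F_j^{-1}$. This leaves $Q_j$ unchanged. By block inversion, the transformed pair has
precision matrix
\[
\begin{pmatrix}I&-H\\-H^\T&I\end{pmatrix},\qquad H=F_1^{-1}RF_2 .
\]
Here $\|H\|\le1.04\epsilon$ and $\|H\|_\F\le1.04\|R\|_\F$. Let $\rho_a$ be the singular
values of $R$. Since $\tr F_j\ge m+\log\det F_j$,
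\[
\|F_j-I\|_\F^2\le\sum_a\{-\rho_a^2-\log(1-\rho_a^2)\}\le\epsilon^2\|R\|_\F^2 .
\]
As $H-R=F_1^{-1}\{R(F_2-I)-(F_1-I)R\}$, it follows that
\begin{equation}\label{s.HR}
\|H-R\|_\F\le3\epsilon^2\|R\|_\F,\qquad |\cI(H)-\cI(R)|\le C\epsilon^2y .
\end{equation}

{\it Step 2: integrating out the regression coefficients.} Apply (F1) to both
transformed data matrices, and put $D_j=D+\Delta_j$. Their density with respect to
two independent standard Gaussian matrices is
\begin{equation}\label{s.full}
\det(I-H^\T H)^{n/2}\exp\big\langle M,(D_1+U_1)H(D_2+U_2)^\T\big\rangle .
\end{equation}
Its second moment is $\det(I-H^\T H)^n\det(I-4H^\T H)^{-n/2}\le e^{Cy}$. Its conditional
mean given the frames is $\Lambda_R$. This proves the first two claims.

Let $\widetilde\Lambda$ be the mean of (\ref{s.full}) over $U_1,U_2$ only, and let $\up$
denote the strictly upper triangular part of a matrix. The exponent equals
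\[
\langle M,D_1HD_2\rangle+\langle U_1,\up(MD_2H^\T)\rangle
+\langle U_2,\up(M^\T D_1H)\rangle+\langle U_1,MU_2H^\T\rangle .
\]
The bilinear form in the last term has operator norm at most $\|H\|$. For a standard
Gaussian vector $g$ and symmetric $S$ with $\|S\|<1$,
\[
\E\exp(b^\T g+g^\T Sg/2)=\det(I-S)^{-1/2}\exp\{b^\T(I-S)^{-1}b/2\}.
\]
We apply this to $g=(U_1,U_2)$, for which $S$ has zero diagonal blocks. This gives
\begin{equation}\label{s.loglam}
\log\widetilde\Lambda=\langle M,D_1HD_2\rangle-\frac n2\|H\|_\F^2
+\frac{1+O(\epsilon)}2\sigma_\Delta(M)^2+O(\epsilon^2y),
\end{equation}
where
\[
\sigma_\Delta(M)^2=\|\up(MD_2H^\T)\|_\F^2+\|\up(M^\T D_1H)\|_\F^2
+\sum_{s,t}H_{st}^2\sum_{a<s,\,b<t}M_{ab}^2 .
\]
Let $\sigma_0$ be the same expression with $D_1=D_2=D$. Since $d_s+s-1=n$,
\begin{equation}\label{s.key}
\E_0\sigma_0(M)^2=\sum_{s,t}H_{st}^2\,\frac{(s-1)d_t+(t-1)d_s+(s-1)(t-1)}n
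=n\|H\|_\F^2-\cI(H).
\end{equation}

{\it Step 3: the remainders.} Each bound in this step holds outside an event of null
probability $Ce^{-y}$. A chi variable is a $1$-Lipschitz function of a Gaussian
vector, and $\|H\|_\F\le C\epsilon y^{1/2}$ because $n^{-1/2}\le\epsilon$. Hence
\begin{equation}\label{s.delta}
\|\Delta_1H\|_\F+\|H\Delta_2\|_\F\le C\epsilon y^{1/2},\qquad
\|\Delta_2\|_\F\le C(n^{1/2}+y^{1/2}).
\end{equation}
Thus $|\sigma_\Delta-\sigma_0|\le C\epsilon y^{1/2}$. The function $\sigma_0$ is
$C\epsilon n^{1/2}$-Lipschitz, and (\ref{s.key}) is at most $Cy$. So (F2) gives
\begin{equation}\label{s.sig}
\sigma_\Delta(M)^2=n\|H\|_\F^2-\cI(H)+O(\epsilon y).
\end{equation}
Next,
\[
D_1HD_2-DRD=\{D(H-R)D+\Delta_1HD+DH\Delta_2\}+\Delta_1H\Delta_2 .
\]
By (\ref{s.HR}) and (\ref{s.delta}), the matrix in braces has Frobenius norm at most
$C\epsilon(ny)^{1/2}$. It is independent of $M$, so by (F2) its inner product with $M$
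is $O(\epsilon y)$. For the last term we may use either $\|M\|\le1$ or (F2), which gives
\[
|\langle M,\Delta_1H\Delta_2\rangle|\le
C\min\{1,(y/n)^{1/2}\}\|\Delta_1H\|_\F\|\Delta_2\|_\F\le C\epsilon y .
\]
Since $\langle M,DRD\rangle=\langle Y,h(R)\rangle$, these bounds together with
(\ref{s.HR}), (\ref{s.loglam}) and (\ref{s.sig}) show that
\begin{equation}\label{s.lan}
P_0\{|\log\widetilde\Lambda-\log\ell_{h(R)}|>C\epsilon y\}\le Ce^{-y}.
\end{equation}

{\it Step 4: conclusion.} Both $\widetilde\Lambda$ and $\ell_{h(R)}$ have null second
moment at most $e^{Cy}$, the latter by (\ref{s.crude}). Use (\ref{s.lan}) with $C'y$ in
place of $y$, for a large absolute constant $C'$. By the Cauchy--Schwarz inequality,
the exceptional event contributes at most $Ce^{-y}$ to either mean. As
$\E_R\varphi=\E_0(\varphi\widetilde\Lambda)$, the lemma follows. $\square$

\begin{lemma}\label{l.tail}
For $K\ge1$ and $\kappa>0$ there is $\epsilon_0=\epsilon_0(K,\kappa)\in(0,1/4]$ with the
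following property. Suppose that $n\ge\epsilon_0^{-2}$, $R$ is $K$-regular,
$\|R\|\le\epsilon_0$ and $u=\cI(R)^{1/2}\ge1$. Then $T=T_{12}(R)$ satisfies
\[
P_0(T>u)\le Ce^{-u^2/2+\kappa u^2},\qquad
P_R(T\le v)\le Ce^{-(u-v)^2/2+\kappa u^2}\quad(0\le v\le u).
\]
\end{lemma}

\noindent{\bf Proof}. Take $y=Ku^2$. Lemma~\ref{l.lan}, applied to $(v/u)R$ and
$\varphi=1$, gives $\E_0e^{vT}\le C\exp(v^2/2+C\epsilon_0y)$. Markov's inequality with
$v=u$ proves the first bound when $\epsilon_0$ is small. For the second,
\[
\E_0\{I(T\le v)e^{uT-u^2/2}\}\le e^{(u-v)v-u^2/2}\,\E_0e^{vT}
\le Ce^{-(u-v)^2/2+C\epsilon_0y},
\]
and we apply Lemma~\ref{l.lan} once more. $\square$

Define the analogue of $r_G$ for the frames by
\[
r(\cR)=\inf_{0\le\varphi\le1}\Big[p^2\E_0\varphi(Y)+p\sup_{R\in\cR}\E_R\{1-\varphi(Y)\}\Big].
\]
The tests form a convex weak-star compact set. Sion's minimax theorem therefore gives
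$r(\cR)=\sup_\pi r_\pi$, where $\pi$ ranges over finitely supported priors on $\cR$,
$\Lambda_\pi=\int\Lambda_R\,d\pi$ and
\begin{equation}\label{s.bayes}
r_\pi=\E_0\min(p^2,p\Lambda_\pi)=p^2P_0(\Lambda_\pi>p)+pP_\pi(\Lambda_\pi\le p).
\end{equation}
Likewise $r_G(\cR)=\sup_\pi\E\min\{p^2,p\ell_\pi(G)\}$, where
$\ell_\pi=\int\ell_{h(R)}\,d\pi$.

\begin{lemma}\label{l.graph}
Under Conditions~\ref{c.gauss}--\ref{c.weak}, for large $n$,
\[
1-C/r(\cR)\le\cE\{\cC(\cR,s_0)\}\le s_0\,r(\cR).
\]
The lower bound also holds under the two restrictions in Theorem~\ref{t.gauss}.
\end{lemma}

\noindent{\bf Proof}. For the upper bound, apply one test to every $Y_{jk}$ and take a
union bound over at most $p^2$ null pairs and $ps_0$ edges.

For the lower bound, decrease $(b_t)$ if necessary so that it is summable. By
Lemma~\ref{l.hs} it suffices to consider procedures based on the frames. Their law does
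not depend on how the leading blocks are completed. Draw a partial matching $\cM$ of
$\{1,\dots,p\}$ with probability proportional to $p^{-|\cM|}$. Give its edges
independent matrices from $\pi$, and make all other pairs uncorrelated. The posterior
probability of a matching is then proportional to the product of
$\Lambda_\pi(Y_{jk})/p$ over its edges.

The ratio of the prior probabilities of sizes $k+1$ and $k$ is
$(p-2k)(p-2k-1)/\{2p(k+1)\}$. For large $p$, it is at least $2$ when $k\le p/10$ and at
most $1/2$ when $k\ge p/3$. Hence $p/20\le|\cM|\le2p/5$ except with probability
$Ce^{-cp}$.

Let $\nu$ be the number of pairs of unmatched vertices with $\Lambda_\pi>p$, plus the
number of edges with $\Lambda_\pi\le p$. Adding or deleting any one of these pairs gives
a matching with at least the posterior probability of $\cM$. So that probability is at
most $1/(1+\nu)$. Given $\cM$, the indicators counted by $\nu$ are pairwise independent.
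For two null pairs sharing a vertex, this follows by conditioning on the frame of that
vertex. In all other cases the frames involved are independent.

When $p/20\le|\cM|\le2p/5$, (\ref{s.bayes}) gives $\E(\nu\mid\cM)\ge cr_\pi$. Chebyshev's
inequality and $r_\pi\le p$ now yield $P(\nu<cr_\pi/2)\le C/r_\pi$. For any estimator,
the probability that it equals $\cM$ while $\cM$ has posterior probability at most $a$
is at most $a$. Its probability of success is therefore at most $C/r_\pi$. Take the
supremum over $\pi$. $\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{t.gauss}}. Put $y=J+4\log p$. We show that
\begin{equation}\label{s.compare}
r\le Ce^{C\epsilon y}(r_G+p^{-2}),\qquad r_G\le Ce^{C\epsilon y}(r+p^{-2}).
\end{equation}
Since $\epsilon y=o(\log p)$, the theorem then follows from Lemma~\ref{l.graph}.

Fix $\pi$, and view it also as a law for $h=h(R)$. Apply Lemma~\ref{l.lan} to
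$1-\varphi$, average over $\pi$ and minimize over $\varphi$. This shows that $r_\pi$ and
$\E_0\min\{p^2,p\ell_\pi(Y)\}$ satisfy the two inequalities in (\ref{s.compare}). Let
$\psi=\ell_\pi/(p+\ell_\pi)$, so that $p^2\psi\le\min(p^2,p\ell_\pi)\le2p^2\psi$. It
remains to compare $\E_0\psi(Y)$ with $\E\psi(G)$.

Take $G$ independent of $O$, and let $\Psi(u)=\E_0\psi\{u^{1/2}Y+(1-u)^{1/2}G\}$. Define
\[
b(h,h')=\frac n{n-1}\langle h-Oh^\T O,h'\rangle-\langle h,h'\rangle .
\]
By (\ref{s.ibp}) and Gaussian integration by parts, for $0<u<1$,
\begin{equation}\label{s.deriv}
2\Psi'(u)=\E_0\int\frac{p\,\ell_h\,b(h,h)}{(p+\ell_\pi)^2}\,\pi(dh)
-\E_0\iint\frac{2p\,\ell_h\ell_{h'}\,b(h,h')}{(p+\ell_\pi)^3}\,\pi(dh)\pi(dh'),
\end{equation}
with all likelihood ratios evaluated at $u^{1/2}Y+(1-u)^{1/2}G$.

On the support of $\pi$ we have $\|h\|_\F^2\le y$ and $\|h\|\le\epsilon n^{1/2}$. Thus
$b(h,h')$ is a quadratic polynomial in $O$ with mean zero, bounded by $4y$, and with
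Lipschitz constant at most $3\|h\|\|h'\|_\F\le3\epsilon(ny)^{1/2}$. Fix a large absolute
constant $C'$. By (F2), for each $h,h'$ we have $|b(h,h')|\le C\epsilon y$ outside an
event of probability $2e^{-C'y}$.

Where this bound holds, the total contribution to (\ref{s.deriv}) is at most
$C\epsilon y\Psi(u)$. This is because $p\ell_\pi/(p+\ell_\pi)^2$ and
$p\ell_\pi^2/(p+\ell_\pi)^3$ are both at most $\psi$. On the exceptional events, bound the
integrands by $4y\ell_h$ and $8y\ell_h\ell_{h'}$. Their second moments are at most
$e^{Cy}$ by (\ref{s.crude}), so these events contribute at most $Ce^{-y}$ if $C'$ is
large enough. Therefore
\[
|\Psi'(u)|\le C\epsilon y\,\Psi(u)+Ce^{-y}.
\]
Gr\"onwall's inequality in both directions and $p^2e^{-y}\le p^{-2}$ give the required
comparison for each $\pi$. Taking suprema proves (\ref{s.compare}). $\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{t.sharp}}. (i) Take $\kappa$-nets of the unit spheres
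of the linear spaces that make up $h(\cH)$. For fixed $\kappa$ they have $p^{o(1)}$ points
in total, and $T_{jk}(\cH)$ is at most $(1-\kappa)^{-1}$ times the maximum over these
points. Scale the matrix $H$ belonging to a net point so that
$\cI(H)=(1-\kappa)^2\delta^2\log p$. Then $\|H\|^2\le K\delta^2\log p/n\to0$. For small
$\kappa$, Lemma~\ref{l.tail} shows that a null pair exceeds the first threshold with
probability $o(p^{-2})$.

For $\cH^*$, nets of mesh $0.1$ have $n^2p^{o(1)}$ points. By (\ref{s.crude}), a null pair
exceeds the second threshold with probability at most
$n^2p^{o(1)}(np)^{-3.6^2/6}=o(p^{-2})$.

(ii) It suffices to show that each edge is missed with probability at most $p^{-1-\eta}$
for some fixed $\eta>0$. Choose $\kappa$ such that $(\mu-\delta)^2/2-\kappa\mu^2>1$. The
function $(w-\delta)^2/2-\kappa w^2=w^2\{(1-\delta/w)^2/2-\kappa\}$ increases for
$w\ge\mu$. Hence Lemma~\ref{l.tail} gives the required bound for every $R\in\cR_\mu$ with
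$\|R\|\le\epsilon_0=\epsilon_0(K,\kappa)$.

Now let $\|R\|>\epsilon_0$. We show that $T_{12}(\cH^*)\ge c_1n^{1/2}$ except with
probability $Ce^{-c_1n}$, where $c_1>0$ depends only on $K$ and $\epsilon_0$ and may
decrease from line to line. This is enough because $\log p=o(n)$.

Let $m_0$ be the largest $t\le m$ with $d_t\ge n/(2K)$. By regularity, entries outside the
leading $m_0\times m_0$ block contribute at most half of $\cI(R)$. Therefore
\[
\|R^{(m_0,m_0)}\|_\F^2\ge\cI(R)/(2n)\ge\epsilon_0^2/(2K).
\]
We shall choose a large $K'$ depending only on $K$, and then a small constant
$a\le\epsilon_0(2K)^{-1/2}$. Take $s,t\le m_0$ minimal in the coordinatewise order subject
to $\|R^{(s,t)}\|_\F\ge a$. Then $\|R^{(s-1,t)}\|_\F$ and $\|R^{(s,t-1)}\|_\F$ are less
than $a$. The leading $s\times t$ block of $Y$ has the same law under $R$ as under
$R'=R^{(s,t)}$.

Suppose first that $|R_{st}|\le K'a$. Then $R'\in\cH^*$ is $4K^2$-regular,
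$\|R'\|\le(K'+2)a$ and $\cI(R')\ge na^2/(4K^2)$. Choose $a$ so that
$(K'+2)a\le\epsilon_0(4K^2,1/16)$. Lemma~\ref{l.tail} with $v=u/2$ proves the claim.

Suppose instead that $|R_{st}|>K'a$. Condition on $z_{11},\dots,z_{1,s-1}$ and
$z_{21},\dots,z_{2,t-1}$. Write $z_{1s}=w_1+g_1$ and $z_{2t}=w_2+g_2$, where $w_1,w_2$ are
the conditional means. For one subject, the conditioning variables have covariance
matrix at least $(1-a)I$, and their covariance vector with either new innovation has
norm less than $a$. So the entries of each $w_j$ are independent centred Gaussians with
variance at most $2a^2$. The pair $(g_1,g_2)$ is independent of the conditioning
variables, and corresponding entries of $g_1$ and $g_2$ have covariance $R_{st}+O(a^2)$.

Except with probability $Ce^{-cn}$, we have $|w_j|\le2an^{1/2}$, and $|g_j|$, $|z_{1s}|$
and $|z_{2t}|$ are at most $2n^{1/2}$. Together with the Hanson--Wright inequality, this
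gives
\begin{equation}\label{s.single}
|z_{1s}^\T\Pi_{1s}\Pi_{2t}z_{2t}-R_{st}\tr(\Pi_{1s}\Pi_{2t})|\le C_2an
\end{equation}
except with probability $Ce^{-ca^2n}$, where $C_2$ is absolute.

Under $P_0$, $\tr(\Pi_{1s}\Pi_{2t})^{1/2}$ is distributed as the Frobenius norm of a
$d_s\times d_t$ block of $O$. By (F2), $\tr(\Pi_{1s}\Pi_{2t})\ge n/(16K^2)$ except with
probability $2e^{-c_1n^2}$, for large $n$. Under $P_R$, the law of this trace depends only
on $R^{(s-1,t-1)}$, whose likelihood ratio has second moment at most $e^{Cn}$ by
Lemma~\ref{l.lan}. By the Cauchy--Schwarz inequality, the lower bound on the trace also
holds under $P_R$ except with probability $Ce^{-c_1n}$. Take $K'=16K^2(C_2+1)$. Then
(\ref{s.single}) gives $|z_{1s}^\T\Pi_{1s}\Pi_{2t}z_{2t}|\ge an$, and hence
$T_{12}(\cH^*)\ge|Y_{st}|\ge an^{1/2}/4$.

(iii) Choose one $R\in\cH$ with $\cI(R)=\mu^2\log p$. For large $n$ it belongs to $\cR_\mu$,
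and $\{R\}$ satisfies Condition~\ref{c.weak}. With $\bar\Phi$ the standard normal tail,
the Neyman--Pearson lemma gives
\begin{equation}\label{s.np}
r_G(\{R\})=\inf_{v\in\mathbb R}\big[p^2\bar\Phi\{v(\log p)^{1/2}\}
+p\bar\Phi\{(\mu-v)(\log p)^{1/2}\}\big].
\end{equation}
Pick $v_0\in(0,2)$ with $\mu-v_0<\sqrt2$. For some $\eta>0$ and large $p$, the first term
exceeds $p^\eta$ when $v\le v_0$, and the second does when $v>v_0$. Apply
Theorem~\ref{t.gauss}(ii). $\square$

\section{Technical proofs for the generalized Kronecker model}\label{s.kron}

\noindent{\bf Proof of Theorem~\ref{t.kron}}. (i) Write $\omega=\omega_{jk}$. Fix $t\le m$
and condition on the innovations of both channels before $t$. Put $d=d_t$,
$v=\tr(\Pi_{jt}\Pi_{kt})$, $f=\Pi_{jt}z_{jt}$ and $g=\Pi_{kt}z_{kt}$. Each of $f,g$ is
standard Gaussian on a $d$-dimensional space, and $\E f^\T g=\omega v$. The $t$th term of
$S_{jk}$ is $\zeta=d\,f^\T g/(|f||g|)$. It satisfies $|\zeta|\le d$ and
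\begin{equation}\label{s.zeta}
\zeta-f^\T g=(d-|f||g|)\,\zeta/d .
\end{equation}
By the Hanson--Wright inequality, each of $f^\T g-\omega v$, $|f|^2-d$ and $|g|^2-d$ has
tails bounded by $2\exp\{-c\min(u^2/d,u)\}$. The product $|f||g|$ lies between $|f|^2$ and
$|g|^2$, and $|\zeta-\omega v|\le2d$. Hence
$P(|\zeta-\omega v|>u)\le6e^{-cu^2/d}$, and $\zeta-\E\zeta$ is sub-Gaussian with variance
proxy $Cd$.

Moreover, $0\le\E(d-|f||g|)=\E(|f|-|g|)^2/2\le C$ and $\var(|f||g|)\le Cd$. Take
expectations in (\ref{s.zeta}), and write the mean of the product as the product of the
means plus a covariance. This gives $|\E\zeta-\omega v|\le C$. Multiplying the conditional
moment generating functions over $t$, we obtain
\[
P\{|S_{jk}-\omega V_{jk}|>Cm+C(nmx)^{1/2}\}\le2e^{-x}.
\]
The ranges of $\Pi_{jt}$ and $\Pi_{kt}$ meet in dimension at least $n-2t+2$. Thus, almost
surely,
\begin{equation}\label{s.V}
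V_{jk}\ge\sum_{t\le m}(n-2t+2)_+\ge nm/4\ge N/4 .
\end{equation}
Since $m\le(nm)^{1/2}$, part (i) follows.

(ii) The matrices $\pm I_m$ are $3$-regular, and $(\log p/N)^{1/2}\to0$. As in the proof
of Theorem~\ref{t.sharp}, Lemma~\ref{l.tail} controls the null pairs and all edges with
$|\omega_{jk}|\le\epsilon_0$, for a suitable constant $\epsilon_0$. If
$|\omega_{jk}|>\epsilon_0$, then part (i) and (\ref{s.V}) give
$|S_{jk}|\ge\epsilon_0N/8$ except with probability $2\exp(-c\epsilon_0^2N)=o(p^{-2})$. For
large $n$ this exceeds the threshold.

For the lower bound take $\cR=\{\omega I_m\}$ with $\omega=\mu(\log p/N)^{1/2}$, and complete
this matrix to $\omega I_L$. Then $J\le3\mu^2\log p$ and $\epsilon\to0$. Apply
(\ref{s.np}) and Theorem~\ref{t.gauss}(ii). $\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{t.rate}}. (i) By Theorem~\ref{t.kron}(i) with
$x=3\log p$, we have $\max_{j,k}|\widehat\omega_{jk}-\omega_{jk}|\le\lambda$ with
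probability at least $1-1/p$. On this event,
\begin{equation}\label{s.soft}
|\widetilde\omega_{jk}|\le|\omega_{jk}|,\qquad
|\widetilde\omega_{jk}-\omega_{jk}|\le\min(|\omega_{jk}|,2\lambda)
\le|\omega_{jk}|^q(2\lambda)^{1-q}.
\end{equation}
Sum over $j\ne k$.

(ii) Let $k=\lfloor s_0\lambda_0^{-q}\rfloor$ and $\omega=\lambda_0/20$. For a $k$-subset $S$
of $\{2,\dots,p\}$, put $\Omega_S=I+\omega(e_11_S^\T+1_Se_1^\T)$. Since
$k\omega^2\le1/400$, this matrix belongs to $\mathcal G(q,s_0)$. There are at least
$(p^{1/2}/2)^k$ such subsets, and at most $2^kp^{k/4}$ of them lie within Hamming distance
$k/2$ of a given one. For large $p$, a greedy choice gives $p^{k/8}$ matrices at mutual
$\|\cdot\|_1$ distance at least $k\omega/2$.

The frames are functions of $nm\le3N$ independent vectors with law
$\mathcal N(0,\Omega_S)$. Their Kullback--Leibler divergence from the case $\Omega=I$ is
therefore at most
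\[
-\frac{nm}2\log(1-k\omega^2)\le\frac{3}{400}k\log p .
\]
By Fano's inequality, every procedure based on the frames has error at least $k\omega/4$
with average probability at least $3/4$, for large $p$. Apply Lemma~\ref{l.hs} with
$\eta=1/8$, and note that $k\omega\ge s_0\lambda_0^{1-q}/40$.

(iii) Omit $j$, let $Z=(z_1,z_2,\dots)$, and pad $\widehat A$ and $Z^\T Q$ with zero columns.
Then $\widehat A-A=AW$, where $W=n^{-1/2}Z^\T Q-I$. For $s\le m$, the entry
$z_t^\T\bq_s$ is zero if $t<s$, is $\chi_{d_t}$ if $t=s$, and is standard normal if $t>s$.
These entries are independent. It follows that $\E WW^\T$ is diagonal, with $t$th entry at
most $C\min(t,n)/n$. Because $A$ is lower triangular,
\[
\E\|\widehat A-A\|_\F^2\le\frac Cn\sum_t\min(t,n)\sum_{s\ge t}A_{st}^2\le\frac{CB}n .
\]
Also $\|AW\|_\F$ is a $(B/n)^{1/2}$-Lipschitz function of independent standard normal
variables, since $\|A\|^2\le\|A\|_\F^2\le B$. Thus
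$\max_j\|\widehat A_j-A_j\|_\F\le C(B\log p/n)^{1/2}$ with probability at least $1-1/p$. On
this event and that of (\ref{s.soft}),
\[
\|\widetilde\Sigma_{jk}-\Sigma_{jk}\|_\cS\le B|\widetilde\omega_{jk}-\omega_{jk}|
+CB|\omega_{jk}|(\log p/n)^{1/2}.
\]
Summing over $j$ completes the proof. $\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{t.hs}}. The variance of $X_{ij}(u)X_{ik}(v)$ is
$\Theta_{jk}(u,v)=\Gamma(u,u)\Gamma(v,v)+\omega_{jk}^2\Gamma(u,v)^2$, which is bounded above
and away from zero. We use Lemma A1 in the supplement of Fang, Guo and Qiao (2024, arXiv
version). It gives
$\max_{j,k}\sup_{u,v}|\widehat\Theta_{jk}/\Theta_{jk}-1|\to0$ in probability, provided that
the standardized processes are sub-Gaussian with polynomial packing numbers, the variances
of their products are bounded below, and $\log p=o(n^{1/4})$. Gaussianity and H\"older
continuity ensure the first two requirements. So, with probability tending to one, both
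statistics are within constant factors of $\|\widehat\Sigma_{jk}\|_\cS$ for all pairs.

For the edge, $\|\widehat\Sigma_{12}\|_\cS\le|\omega_{12}|\|\Gamma\|_\cS+O_P(n^{-1/2})$. Now
consider the disjoint null pairs $(3,4),(5,6),\dots$. Let $\gamma_1>0$ be the largest
eigenvalue of $\Gamma$, and let $g_j\in\mathbb R^n$ contain the standardized scores of channel
$j$ on a corresponding eigenfunction. Then
\[
\|\widehat\Sigma_{jk}\|_\cS\ge\gamma_1|g_j^\T g_k|/n=\gamma_1|g_j|\,|\zeta_{jk}|/n ,
\]
where the $\zeta_{jk}=g_j^\T g_k/|g_j|$ are independent standard normal variables over these
pairs. With probability tending to one, $\min_j|g_j|\ge n^{1/2}/2$ and
$\max|\zeta_{jk}|\ge(\log p)^{1/2}$. If $c_\Gamma$ is small, some null pair therefore has a
strictly larger statistic than the edge, for both estimators. No common threshold can then
recover the support. $\square$

\end{document}
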